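\documentclass[a4paper]{amsart}
\usepackage{a4,amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\BR}{\mathbf{BR}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\rx}{\mathrm{x}}
\newcommand{\rz}{\mathrm{z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
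\DeclareMathOperator{\dist}{dist}

\title[Total variation estimates for deterministic mean field games]{Total variation estimates for deterministic mean field games with control-affine dynamics and for their approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study deterministic mean field games with control-affine dynamics and nonlocal couplings. The data are of class $C^3$, the cost is strongly convex in the control, and the initial density is bounded, compactly supported and of bounded variation. The value function may have shocks and the density may develop vacuum. Under a controllability condition, which holds when the players control their velocity or their acceleration, we prove in every dimension that at positive times the density of every equilibrium has bounded variation, and that the best response is Lipschitz from the Wasserstein distance to the total variation norm. We then turn to the finite scheme of Gianatti and Silva, which has an entropy parameter $\varepsilon$ and is known to converge weakly. For a quadratic control cost and a constant control matrix, we show that its densities converge strongly in $L^1$ if $\Delta x^2/\Delta t\ll\varepsilon\ll\Delta t\ll1$, up to logarithmic factors. The convergence is along subsequences in general and has an explicit rate for monotone couplings. An example shows that strong convergence can fail as soon as $\varepsilon=O(\Delta x^2/\Delta t)$.
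\end{abstract}

\maketitle

{\small
\noindent{\bf AMS-Subject Classification:} 49N80, 35Q89, 35B65, 65M15, 91A16.\\[0.5ex]
\noindent{\bf Keywords:} Deterministic mean field games, control-affine dynamics, bounded variation, strong convergence, entropy regularization.
}

\section{Introduction}

The theory of Mean Field Games (MFGs), initiated in \cite{HMC,LL}, deals with Nash equilibria of games played by a continuum of small agents. When the agents have deterministic dynamics $\dot\gamma=b(t,\alpha,\gamma)$, a running cost $\ell$ and a final cost $g$, an equilibrium is described by the system
\begin{equation}\label{mfg}
\begin{aligned}
-\partial_tv+H(t,x,\nabla v,m(t))&=0, & v(T,x)&=g(x,m(T)),\\
\partial_tm-\dv\big(m\,\partial_pH(t,x,\nabla v,m(t))\big)&=0, & m(0)&=m_0,
\end{aligned}
\end{equation}
in $(0,T)\times\RR^d$, where $H(t,x,p,\mu)=\sup_a\{-p\cdot b(t,a,x)-\ell(t,a,x,\mu)\}$. We are interested in nonlocal couplings and in control-affine dynamics
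\[
b(t,a,x)=A(t,x)+B(t,x)a,\qquad a\in\RR^r,\quad r\le d .
\]
This class contains the games with control on the acceleration of \cite{AMMT,CM}.

Even for smooth data, the value function $v$ is in general only semiconcave, and the divergence of the drift in \eqref{mfg} is a measure with a singular part. The classical estimate on the density $m$ is an $L^\infty$ bound (see \cite{CP}), which gives weak compactness. The theory of continuity equations with a one-sided Lipschitz drift \cite{BJM,LS} represents the solution through the Jacobian of the backward flow. This Jacobian is weakly stable in every dimension, and its strong stability is obtained in \cite[Proposition 2.1]{LS} when $d=1$. In their study of the vanishing viscosity limit, Ciampa and Goffi \cite[Section 3.1]{CG} ask about strong convergence of the densities. They observe that it would typically require strong convergence of the divergence of the drift, which the Hamilton-Jacobi equation does not provide.

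The numerical analysis of \eqref{mfg} meets the same difficulty. Convergence is known for semi-Lagrangian schemes \cite{CS}, for Lagrange-Galerkin schemes \cite{CSZ,CCS} and, with rates under displacement monotonicity, for particle methods \cite{MO}. Gianatti and Silva \cite{GS}, building on \cite{HS}, approximate games with control-affine dynamics by finite MFGs in the sense of \cite{GMS}, with an entropy term of size $\eps$ that makes the optimal transitions unique. They prove narrow convergence in every dimension. In all the convergence theorems for \eqref{mfg} known to us, the distribution of the agents converges in a Wasserstein distance or in a weak topology. Such results allow oscillations of order one in the computed density, which is the quantity displayed in simulations.

In this work we estimate the density in the total variation norm. The data are of class $C^3$, $\ell$ is strongly convex in $a$, and $m_0\in L^\infty\cap BV$ has compact support. The dimension and the horizon are arbitrary, and nothing is assumed on the shocks. Our first result, Theorem~\ref{thm:tv}, needs no monotonicity. Suppose that the linearized dynamics has a controllability Gramian of size at least $\tau^q$ on time intervals of length $\tau$. Here $q=1$ for control on the velocity and $q=3$ for control on the acceleration. Then every equilibrium $m$ satisfies
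\[
[m(t)]_{BV}\le C\,t^{-q},
\]
and the best responses to two flows of measures $m$, $\tilde m$ satisfy
\[
\big\|\BR[m](t)-\BR[\tilde m](t)\big\|_{L^1}\le C\,t^{-q}\max_{\tau\in[0,T]}d_1(m(\tau),\tilde m(\tau)).
\]
Without controllability, both bounds hold at $t=T$, and H\"older estimates of exponent $1/2$ hold at all times. The space $BV$ cannot be replaced by $W^{1,1}$, the data cannot be merely $C^{2,\beta}$ with $\beta<1$, and the factor $t^{-q}$ is optimal in the two model cases.

Our second result, Theorem~\ref{thm:scheme}, concerns the scheme of \cite{GS} when $B=(I_r,0)^\top$ and $\ell=|a|^2/2+f(t,x,\mu)$, as in both numerical examples of that paper. Set
\begin{equation}\label{omega}
\omega=\Big(\Delta t+\frac{\eps}{\Delta t}+\frac{\Delta x^2}{\eps\,\Delta t}\Big)\log^2\frac1{\Delta x}.
\end{equation}
If $\omega\to0$, then along subsequences the histograms produced by the scheme converge in $L^1$ to an equilibrium, uniformly in time and with no post-processing. For monotone couplings the error is at most $C\omega^{1/6}$. We do not claim that this exponent is optimal. On the other hand, Proposition~\ref{prop:osc} gives a game in which strong convergence fails whenever $\eps=O(\Delta x^2/\Delta t)$. The entropy term thus has a second role: it removes the oscillations of the density, and the amount needed is $\Delta x^2/\Delta t$, up to a factor $\log^2(1/\Delta x)$.

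Both results rest on one object. We label the extremals of the control problem by their final point $y$, and attach to each of them a number $\lambda(y)\ge0$, its \emph{margin}. Extremals with positive margin are global minimizers. The margin is Lipschitz with respect to $y$ and to the data, and the agents with margin at most $s$ have mass $O(s)$. Thus a perturbation of size $\delta$ can destroy the optimality of the extremals of a mass $O(\delta)$ only, and it acts smoothly on the others. Deducing perimeter and stability bounds from the measure of a strip along a free boundary is an idea from the obstacle problem \cite{Caf}. The qualitative stability of contact sets of convex envelopes, obtained from their Monge-Amp\`ere masses in \cite{DPF}, is also related. To our knowledge, the margin and the resulting estimates for \eqref{mfg} are new.

Section~\ref{sec:prelim} fixes the assumptions and describes the extremals. Section~\ref{sec:tv} contains the estimates for the continuous problem. Section~\ref{sec:scheme} recalls the scheme, and Section~\ref{sec:conv} proves its strong convergence. The examples are in Section~\ref{sec:ex}, and an interpolation lemma is proved in the Appendix.

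\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for Euclidean and operator norms, $\BB(x,\rho)$ for open balls, and $\sharp$ for the push-forward. Absolutely continuous measures are identified with their densities. The symbol $\|\cdot\|_1$ denotes the total variation norm of a measure, and $[\rho]_{BV}=\|D\rho\|_1$. The space $\mathcal P_1(\RR^d)$ carries the Monge-Kantorovich distance $d_1$. A \emph{flow} is an element of $C([0,T];\mathcal P_1(\RR^d))$, and
\[
\sd(m,\tilde m)=\max_{t\in[0,T]}d_1(m(t),\tilde m(t)).
\]
The letters $C$ and $c$ denote positive constants that depend only on the data. They never depend on the flows or on the discretization parameters.

\subsection{Assumptions and Lagrangian MFG equilibria}
The following hypotheses are in force throughout.
\begin{itemize}
\item[{\bf(H1)}] The functions $A$, $B$ and their $x$-derivatives up to order three are continuous and bounded on $[0,T]\times\RR^d$.
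\item[{\bf(H2)}] The functions $\ell(t,a,x,\mu)$, $g(x,\mu)$ and their derivatives in $(a,x)$ up to order three are continuous. On each set $\{|a|\le\rho\}$ they are bounded, and those of order at most two are Lipschitz in $\mu\in\mathcal P_1(\RR^d)$, uniformly in the other variables. Moreover $D^2_{aa}\ell\ge cI_r$ and $|\nabla_x\ell|\le C(1+|a|^2)$.
\item[{\bf(H3)}] The probability density $m_0$ has compact support and belongs to $L^\infty\cap BV(\RR^d)$.
\end{itemize}
Given a flow $m$, a player starting at $x$ minimizes, over $\alpha\in L^2([0,T];\RR^r)$,
\[
J_m(x,\alpha)=\int_0^T\ell(t,\alpha,\gamma,m(t))\,\dd t+g(\gamma(T),m(T)),\qquad \dot\gamma=b(t,\alpha,\gamma),\quad\gamma(0)=x.
\]
We denote by $v(t,x)$ the value of the same problem started at time $t$. A \emph{Lagrangian equilibrium} is a probability measure on paths, with initial marginal $m_0$, which is concentrated on the optimal trajectories associated with its own flow of marginals.

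The next hypothesis is used only in Theorem~\ref{thm:tv}(iii).
\begin{itemize}
\item[{\bf(H4)}] There exist $c>0$ and $q\ge1$ such that, for every flow, every optimal pair $(\gamma,\alpha)$ with $\gamma(0)\in\supp m_0$, and every solution of $\dot\zeta=-\partial_xb(t,\alpha,\gamma)^\top\zeta$,
\[
\int_{t-\tau}^t|B(t',\gamma(t'))^\top\zeta(t')|^2\,\dd t'\ge c\,\tau^q|\zeta(t)|^2\qquad\text{for }0<\tau\le t\le T.
\]
\end{itemize}

\begin{remark}\label{rem:hyp}
{\rm(i)} Drifts $A$ with linear growth and bounded derivatives are also covered. Multiplying $A$ by a cut-off at a large scale preserves the bounds on its derivatives up to a fixed factor, and the bound on optimal controls found below does not involve $\|A\|_\infty$. So the cut-off does not affect the optimal trajectories issued from $\supp m_0$.

{\rm(ii)} Condition {\bf(H4)} holds with $q=1$ if $r=d$ and $B^{-1}$ is bounded. It holds with $q=3$ for $\dot\gamma_1=\alpha$, $\dot\gamma_2=\gamma_1$, because then $B^\top\zeta(t')=\zeta_1(t)+(t-t')\zeta_2(t)$.
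\end{remark}

\subsection{Extremals}
The following definition collects the properties of extremals that we use, in continuous and in discrete time.

\begin{definition}\label{def:reg}
Let $L\ge1$, $X,P\in C^2(\RR^d;\RR^d)$ and $S\in C^1(\RR^d)$. The triple $(X,P,S)$ is \emph{$L$-regular} if the following hold for all $x,y,y',z\in\RR^d$.
\begin{enumerate}[{\rm(a)}]
\item The maps $X-{\rm id}$, $P$, $DX$, $DP$, $D^2X$, $D^2P$ are bounded by $L$, and
\[
|X(y)-X(y')|+|P(y)-P(y')|\ge|y-y'|/L.
\]
\item $\nabla S=DX^\top P$.
\item The \emph{value} $u(x)=\min\{S(y)\,|\,X(y)=x\}$ exists and satisfies
\[
u(z)\le S(y)+P(y)\cdot(z-X(y))+L|z-X(y)|^2 .
\]
\end{enumerate}
A point $y$ is \emph{minimizing} if $S(y)=u(X(y))$.
\end{definition}

By (c), $u$ is $L$-Lipschitz and $L|x|^2-u$ is convex. If $u$ is differentiable at $x$, a minimizing $y$ with $X(y)=x$ satisfies $P(y)=\nabla u(x)$. It is therefore unique by (a), and we denote it by $Y(x)$.

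\begin{lemma}\label{lem:extremals}
There exists $L$ with the following property. To every flow $m$ correspond $L$-regular triples $(X_t,P_t,S_t)$, $t\in[0,T]$, with values $v(t,\cdot)$ and with $X_T={\rm id}$. The optimal trajectories are the curves $t\mapsto X_t(y)$, where $y$ is minimizing for $(X_0,P_0,S_0)$. If $\tilde m$ is another flow, then
\begin{equation}\label{C1}
\|X_t-\tilde X_{t'}\|_{C^1}+\|P_t-\tilde P_{t'}\|_{C^1}\le C\big(|t-t'|+\sd(m,\tilde m)\big).
\end{equation}
\end{lemma}

\begin{proof}
Optimal controls exist, and comparison with the null control bounds them in $L^2$. The adjoint state in Pontryagin's principle (see e.g.\ \cite{CaSi}) satisfies $|\dot p|\le C(1+|\alpha|^2)(1+|p|)$, so it is bounded. By strong convexity, optimal controls are then bounded by a constant $R_0$.

Let $\chi$ be smooth and convex on $\BB(0,R_0+1)$, equal to zero on $\BB(0,R_0)$, and tending to $+\infty$ at the boundary. Replacing $\ell$ by $\ell+\chi(a)$, with $\chi=+\infty$ outside the ball, changes neither $v$ nor the optimal pairs. After this replacement, let $\mathsf a(t,x,p)$ be the minimizer of $\ell+p\cdot b$. It is bounded and of class $C^2$ in $(x,p)$, with derivatives that are bounded for bounded $p$. Solve
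\begin{equation}\label{ham}
\dot X=b(t,\mathsf a,X),\quad \dot P=-\partial_xb(t,\mathsf a,X)^\top P-\nabla_x\ell(t,\mathsf a,X,m(t)),\quad (X_T,P_T)=(y,\nabla g(y,m(T))),
\end{equation}
with $\mathsf a=\mathsf a(t,X,P)$. Denote by $\alpha^y$ the control of this extremal and by $S_t(y)$ its cost on $[t,T]$.

Since $|\dot P|\le C(1+|P|)$, the solution is global and $P$ is bounded. For bounded $p$, the vector field in \eqref{ham} is bounded in $C^2$, and it is Lipschitz in $\mu$ with values in $C^1$. Gr\"onwall's lemma, used in both time directions, gives (a) and \eqref{C1}. As a function of the initial state and of the control, the cost on $[t,T]$ has differential $(P_t(y),0)$ at $(X_t(y),\alpha^y)$. This gives (b). The minimum in (c) is $v(t,x)$, because optimal pairs solve \eqref{ham}. The inequality in (c) follows by using the control $\alpha^y$ from the point $z$, since the resulting cost has bounded second derivatives in $z$.
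\end{proof}

Let $Y$ be associated with $(X_0,P_0,S_0)$. The \emph{best response} to $m$ is the flow
\[
\BR[m](t)=X_t\sharp\nu,\qquad\text{where }\nu=Y\sharp m_0 .
\]
Almost every player has a unique optimal trajectory. Hence Lagrangian equilibria correspond bijectively to the fixed points of $\BR$, which we simply call \emph{equilibria}.

\section{Total variation estimates for the best response}\label{sec:tv}

We can now state the first main result.

\begin{theorem}\label{thm:tv}
Assume {\bf(H1)-(H3)}. Let $m,\tilde m$ be flows, $t,t'\in[0,T]$ and $h\in\RR^d$. The measures $\rho=\BR[m](t)$ and $\tilde\rho=\BR[\tilde m](t')$ have densities bounded by $C$. With $\delta=\sd(m,\tilde m)+|t-t'|+|h|$, the following hold:
\begin{enumerate}[{\rm(i)}]
\item $\|\rho-\tilde\rho(\cdot+h)\|_1\le C\sqrt\delta$.
\item If $t=T$, then $\|\rho-\tilde\rho(\cdot+h)\|_1\le C\delta$.
\item If {\bf(H4)} holds and $t>0$, then $\|\rho-\tilde\rho(\cdot+h)\|_1\le Ct^{-q}\delta$.
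\end{enumerate}
In particular, every equilibrium $m$ satisfies $[m(T)]_{BV}\le C$. Under {\bf(H4)}, it satisfies $[m(t)]_{BV}\le Ct^{-q}$ and is locally Lipschitz from $(0,T]$ to $L^1(\RR^d)$.
\end{theorem}

\begin{remark}
The theorem turns weak error estimates into strong ones. Under {\bf(H4)}, if a flow $M$, computed by any method, is at distance $\delta$ from an equilibrium $m$, then $\|\BR[M](t)-m(t)\|_1\le Ct^{-q}\delta$.
\end{remark}

\subsection{The margin of an extremal}
In this subsection $(X,P,S)$ is any $L$-regular triple, $\nu=Y\sharp m_0$, and the constants depend only on $d$, $L$ and $m_0$. Set
\[
R(y,h)=S(y+h)-S(y)-P(y)\cdot\big(X(y+h)-X(y)\big),
\]
and define the \emph{margin} of $y$ by
\begin{equation}\label{margin}
\lambda(y)=\inf_{h\ne0}\ \max\Big\{\frac{R(y,h)}{|h|^2},\ \frac{|X(y+h)-X(y)|}{|h|}\Big\}\in[0,L].
\end{equation}
Thus a competing extremal either starts at a different point or costs more, in a quantitative way. We put $\Omega=\{\lambda>0\}$. Objects associated with a second $L$-regular triple carry a tilde.

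\begin{lemma}\label{lem:margin}
The following hold:
\begin{enumerate}[{\rm(i)}]
\item $\lambda$ is $C$-Lipschitz, and $\|\lambda-\tilde\lambda\|_\infty\le C(\|DX-D\tilde X\|_\infty+\|DP-D\tilde P\|_\infty)$.
\item Every $y\in\Omega$ is minimizing, $|DX(y)^{-1}|\le L/\lambda(y)$, and
\[
|X(y')-X(y)|\ge L^{-2}\lambda(y)|y'-y|\qquad\text{for every minimizing }y'.
\]
\item $\nu(\{\lambda\le s\})\le Cs$ for all $s\ge0$.
\end{enumerate}
Consequently, $X$ is a diffeomorphism from $\Omega$ onto a set of full $m_0$-measure, and
\begin{equation}\label{nu}
\nu=\one_\Omega\ (m_0\circ X)\,|\det DX|.
\end{equation}
\end{lemma}

\begin{proof}
(i) By (b),
\begin{equation}\label{Rint}
R(y,h)=\int_0^1\!\!\int_0^\theta DP(y+\theta'h)h\cdot DX(y+\theta h)h\ \dd\theta'\dd\theta .
\end{equation}
Also $X(y+h)-X(y)=\int_0^1DX(y+\theta h)h\,\dd\theta$. So both quotients in \eqref{margin} satisfy the two estimates, uniformly in $h$.

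(ii) If $h\neq0$ and $X(y+h)=X(y)$, then $S(y+h)-S(y)=R(y,h)>0$. Hence $y$ is minimizing. Letting $h\to0$ along a unit vector $e$ gives
\[
\lambda(y)\le\max\{\tfrac12DP(y)e\cdot DX(y)e,\ |DX(y)e|\}\le L|DX(y)e|.
\]
If $y'=y+h$ is minimizing, (c) yields $R(y,h)\le L|X(y')-X(y)|^2\le L^2|h|\,|X(y')-X(y)|$, and the last inequality of (ii) follows.

(iii) Let $u$ be differentiable at $x\in\supp m_0$ and let $y=Y(x)$. The function $w=L|\cdot|^2-u$ is convex, and the measure $\Delta w$ has mass at most $C$ on $\supp m_0+\BB(0,2)$. Define
\[
\mathcal M(x)=\sup_{0<\rho\le2}\rho^{-d}\Delta w(\BB(x,\rho)),\qquad w_x(z)=w(z)-w(x)-\nabla w(x)\cdot(z-x)\ge0 .
\]
By Green's formula, for $\rho\le2$ the mean of $w_x$ on $\partial\BB(x,\rho)$ equals $c_d\int_0^\rho\tau^{1-d}\Delta w(\BB(x,\tau))\,\dd\tau$, which is at most $C\rho^2\mathcal M(x)$. If $\rho=|z-x|\le1$, convexity bounds $w_x(z)$ by its mean on $\BB(z,\rho)\subset\BB(x,2\rho)$. Thus $w_x(z)\le C\mathcal M(x)|z-x|^2$. For $|z-x|\ge1$ we use that $u$ is Lipschitz. With $\Theta=C(1+\mathcal M(x))\ge L$, we obtain
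\[
u(z)\ge S(y)+P(y)\cdot(z-x)-\Theta|z-x|^2\qquad\text{for all }z\in\RR^d .
\]
Now let $h\ne0$, $x'=X(y+h)$ and $p=P(y+h)-P(y)$. Combining the last inequality with (c) at $y+h$, we get
\[
0\le R(y,h)+p\cdot(z-x')+3\Theta|z-x'|^2+2\Theta|x'-x|^2 .
\]
The choice $z=x'-p/(6\Theta)$ gives $R(y,h)\ge|p|^2/(12\Theta)-2\Theta|x'-x|^2$. If $|x'-x|\le|h|/(16L\Theta)$, then $|p|\ge|h|/(2L)$ by (a), and so $R(y,h)\ge|h|^2/(100L^2\Theta)$. Therefore
\[
\lambda(Y(x))\ge\frac{c}{1+\mathcal M(x)} .
\]
Since $m_0$ is bounded, (iii) follows from the weak $(1,1)$ inequality for the maximal function of a measure \cite{St}. The last assertion follows from (ii), (iii) and a change of variables.
\end{proof}

A dyadic decomposition and (iii) give, for each fixed $\beta>1$,
\begin{equation}\label{dyadic}
\int_{\{\lambda\ge s\}}(s/\lambda)^\beta\,\dd\nu\le C_\beta\,s .
\end{equation}

\begin{proposition}\label{prop:nu}
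We have $[\nu]_{BV}\le C$ and $\|\nu-\tilde\nu\|_1\le C\big(\|X-\tilde X\|_{C^1}+\|P-\tilde P\|_{C^1}\big)$.
\end{proposition}

\begin{proof}
Call $\delta$ the last bracket and let $E=\{\lambda>K\delta\}$. If the constant $K$ is large, Lemma~\ref{lem:margin} shows that $E\subset\tilde\Omega$. It also shows that, for $\theta\in[0,1]$, the map $X^\theta=X+\theta(\tilde X-X)$ is injective on $E$, with $|\det DX|\le2^d|\det DX^\theta|$ there. If $m_0$ is smooth, it follows that
\[
\int_E|m_0\circ X-m_0\circ\tilde X|\,|\det DX|\le2^d\delta\int_0^1\!\!\int_E|\nabla m_0(X^\theta)|\,|\det DX^\theta|\,\dd y\,\dd\theta\le2^d\delta\,[m_0]_{BV}.
\]
By the same changes of variables, the left side is continuous with respect to $m_0\in L^1$. So the bound extends to $m_0\in BV$ by mollification. Next, $|\det DX-\det D\tilde X|\le C\delta$, and $m_0\circ\tilde X$ is bounded and has bounded support. By \eqref{nu}, $\int_E|\nu-\tilde\nu|\le C\delta$. Both measures have mass one, so
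\[
\|\nu-\tilde\nu\|_1=2\int(\nu-\tilde\nu)_+\le2\nu(\{\lambda\le K\delta\})+2\int_E|\nu-\tilde\nu|\le C\delta .
\]
For $|h|\le1$, the translated triple $(X,P,S)(\cdot+h)$ is $(L+1)$-regular and produces the density $\nu(\cdot+h)$. Hence $\|\nu-\nu(\cdot+h)\|_1\le C|h|$.
\end{proof}

We shall need a smooth approximation of $\nu$ that avoids small margins. For $s\in(0,1]$, let $\nu_s$ be the convolution of $\one_{\{\lambda>3s\}}\nu$ with a standard mollifier of radius $cs$, where $c$ is small. Then
\begin{equation}\label{nus}
\supp\nu_s\subset\{\lambda\ge2s\},\quad\|\nu-\nu_s\|_1\le Cs,\quad[\nu_s]_{BV}\le C,\quad\nu_s+s|\nabla\nu_s|\le C|\det DX| .
\end{equation}
The two middle bounds follow from $[\nu]_{BV}\le C$ and $\nu(\{\lambda\le3s\})\le Cs$. The last one follows from \eqref{nu}, because $|\det DX|$ varies by a bounded factor on any ball of radius $cs$ that meets $\{\lambda>3s\}$.

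\subsection{Proof of Theorem~\ref{thm:tv}}
From now on, $\lambda$, $\Omega$ and $\nu$ refer to the triple $(X_0,P_0,S_0)$ of Lemma~\ref{lem:extremals}. Two lemmas allow us to pass from the final time to intermediate times.

\begin{lemma}\label{lem:jacobi}
For every $t\in[0,T]$, the map $X_t$ is injective on $\Omega$, and
\begin{equation}\label{jac}
|DX_t^{-1}|\le C/\lambda,\qquad|\det DX_0|\le C|\det DX_t|\qquad\text{on }\Omega .
\end{equation}
Under {\bf(H4)} we also have $|DX_t^{-1}|\le Ct^{-q}$ on $\supp\nu$. Here $DX_t^{-1}$ denotes the inverse matrix.
\end{lemma}

\begin{proof}
Fix $y\in\Omega$ and a unit vector $e$, and put $\sx_t=DX_t(y)e$, $\sfp_t=DP_t(y)e$. By (a), these vectors are bounded by $L$ and $|\sx_t|+|\sfp_t|\ge1/L$. Linearizing \eqref{ham} gives
\[
\dot\sx=\mathsf A\sx-\mathsf C\sfp,\qquad\dot\sfp=-\mathsf D\sx-\mathsf A^\top\sfp,
\]
where $\mathsf A=\partial_xb+B\partial_x\mathsf a$, $\mathsf C=B(D^2_{aa}\ell)^{-1}B^\top$, and $\mathsf D$ is symmetric. All three matrices are bounded. The extremals close to $y$ are optimal, so $S_t=v(t,X_t)$ near $y$. Then (c) and \eqref{Rint}, at time $t$, give
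\begin{equation}\label{upper}
\sx_t\cdot\sfp_t\le2L|\sx_t|^2 .
\end{equation}

As long as $DX_t(y)$ is invertible, $v(t,\cdot)$ is smooth near $X_t(y)$, with gradient $P_t(y)$ and Hessian $Q_t=DP_tDX_t^{-1}\le2LI$ at that point. We have $|Q_0|\le C/\lambda(y)$ and
\[
\dot Q=Q\mathsf CQ-\mathsf D-\mathsf A^\top Q-Q\mathsf A .
\]
If $\dot\Psi=\mathsf A\Psi$ and $\Psi_0=I$, then $\frac{\dd}{\dd t}(\Psi^\top Q\Psi)\ge-CI$. Hence $|Q_t|\le C/\lambda(y)$, which implies $|\sx_t|\ge c\lambda(y)$. By continuity, $DX_t(y)$ remains invertible up to time $T$. Moreover
\[
\frac{\dd}{\dd t}\log|\det DX_t|=\tr(\mathsf A-\mathsf CQ)\ge-C,
\]
and \eqref{jac} is proved. If $y,y'\in\Omega$ and $X_t(y)=X_t(y')$, then $P_t(y)=P_t(y')$, since both equal the gradient of $v(t,\cdot)$. So $y=y'$.

Assume now {\bf(H4)} and $X_0(y)\in\supp m_0$. Let $\tau=\min\{t,\tau_0\}$, and set
\[
\mathcal I=\int_{t-\tau}^t|B^\top\sfp|^2,\qquad\Xi=\max_{[t-\tau,t]}|\sx| .
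\]
Gr\"onwall's lemma gives $\Xi^2\le C(|\sx_t|^2+\tau\mathcal I)$. We integrate $\frac{\dd}{\dd t}(\sx\cdot\sfp)=-\mathsf C\sfp\cdot\sfp-\mathsf D\sx\cdot\sx$ and use \eqref{upper} at time $t-\tau$, to find $c\,\mathcal I\le C\Xi^2+L|\sx_t|$. For a small constant $\tau_0$, these inequalities imply $\mathcal I+\Xi^2\le C|\sx_t|$.

Let $\zeta$ be as in {\bf(H4)}, with $\zeta(t)=\sfp_t$. Since $\dot\sfp=-\partial_xb^\top\sfp+O(|\sx|+|B^\top\sfp|)$, we have $|\zeta-\sfp|^2\le C(\mathcal I+\Xi^2)$ on $[t-\tau,t]$. So $\tau^q|\sfp_t|^2\le C|\sx_t|$, and therefore $|\sx_t|\ge ct^q$. By continuity, this bound holds on all of $\supp\nu$.
\end{proof}

\begin{lemma}\label{lem:push}
Let $Z,\tilde Z\in C^2(\RR^d;\RR^d)$ have first and second derivatives bounded by $K$. Let $\varrho\ge0$ be supported in $\BB(0,K)$, with $[\varrho]_{BV}\le K$ and $\varrho\le K|\det DZ|$. If $|DZ^{-1}|\le1/\kappa$ on $\supp\varrho$, then
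\[
\|Z\sharp\varrho-\tilde Z\sharp\varrho\|_1\le C_K\,\kappa^{-1}\|Z-\tilde Z\|_{C^1}.
\]
\end{lemma}

\begin{proof}
Let $W=\tilde Z-Z$ and $\delta=\|W\|_{C^1}$. We may assume that $\delta\le\kappa/2$. Near $\supp\varrho$, define $Z_\theta=Z+\theta W$, $j_\theta=\det DZ_\theta$ and $w_\theta=DZ_\theta^{-1}W$. Piola's identity gives $\dv(j_\theta w_\theta)=j_\theta\tr(DZ_\theta^{-1}DW)$. Hence, on $\supp\varrho$,
\[
|w_\theta|\le2\delta/\kappa,\qquad|\dv w_\theta|\le C_K(\delta/\kappa)(1+1/|j_\theta|),\qquad\varrho\le C_K|j_\theta| .
\]
For $\varphi\in C^1(\RR^d)$ with $|\varphi|\le1$, an integration by parts yields
\[
\Big|\frac{\dd}{\dd\theta}\int\varphi(Z_\theta)\varrho\Big|=\Big|\int\nabla(\varphi\circ Z_\theta)\cdot w_\theta\,\varrho\Big|\le\|\dv(\varrho w_\theta)\|_1\le C_K\delta/\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
The bound on the densities follows from \eqref{nu} and Lemma~\ref{lem:jacobi}. Put $Z=X_t$ and $\tilde Z=\tilde X_{t'}-h$, so that $\rho=Z\sharp\nu$ and $\tilde\rho(\cdot+h)=\tilde Z\sharp\tilde\nu$. By \eqref{C1} and Proposition~\ref{prop:nu},
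\[
\|Z-\tilde Z\|_{C^1}+\|\tilde Z\sharp\nu-\tilde Z\sharp\tilde\nu\|_1\le C\delta .
\]
It remains to estimate $\|Z\sharp\nu-\tilde Z\sharp\nu\|_1$. For (ii) and (iii), apply Lemma~\ref{lem:push} to $\varrho=\nu$, with $\kappa=1$ and $\kappa=ct^q$ respectively. For (i), we may assume $0<\delta\le1$. By \eqref{nus} and \eqref{jac}, the lemma applies to $\varrho=\nu_s$ with $\kappa=cs$. This gives the bound $C(s+\delta/s)$, and we choose $s=\sqrt\delta$.
\end{proof}

\section{Discretization of the MFG problem}\label{sec:scheme}

In this section and the next one we add the following assumption.
\begin{itemize}
\item[{\bf(H5)}] $B=(I_r,0)^\top$ and $\ell(t,a,x,\mu)=|a|^2/2+f(t,x,\mu)$. The functions $A$, $f$ and their $x$-derivatives up to order two are Lipschitz in $t$, uniformly in the other variables.
\end{itemize}
We write $x=(\rx_1,\rx_2)\in\RR^r\times\RR^{d-r}$ and $A=(A_1,A_2)$. We fix, as part of the data, a constant
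\[
\widehat C\ge\overline C+1,\qquad\text{where }\overline C=e^{T\|D_xA\|_\infty}\big(\|\nabla g\|_\infty+T\|\nabla_xf\|_\infty\big).
\]

Let $\Delta t=T/N$, $t_k=k\Delta t$, $0<\Delta x\le\min\{\Delta t,1/3\}$, $\eps>0$ and $\G=\Delta x\,\ZZ^d$. Set
\[
\Phi_k(x,a)=x+\Delta t\,(A(t_k,x)+Ba).
\]
For $x\in\G$, let $\mathcal A_k(x)$ be the set of $a\in[-\widehat C,\widehat C]^r$ for which the first $r$ coordinates of $\Phi_k(x,a)$ belong to $\Delta x\,\ZZ$. Let $\beta_z(w)=\prod_i(1-|w_i-z_i|/\Delta x)_+$ be the $\mathbb Q_1$ basis, in whichever dimension is needed, and let $I[\varphi]=\sum_{z\in\G}\varphi(z)\beta_z$. At the points $\Phi_k(x,a)$ with $a\in\mathcal A_k(x)$, only the last $d-r$ variables are interpolated. The scheme of \cite[Section 4]{GS} reads as follows.

\begin{problem}\label{pb}
Find probability measures $M_0,\dots,M_N$ on $\G$ such that $M_0(x)$ is the $m_0$-mass of the cube of side $\Delta x$ centered at $x$, and
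\[
M_{k+1}(z)=\sum_{x\in\G}\sum_{a\in\mathcal A_k(x)}M_k(x)\,\pi_k(x,a)\,\beta_z(\Phi_k(x,a)).
\]
Here $\pi_k(x,\cdot)$ is the unique minimizer, among probability measures $\pi$ on $\mathcal A_k(x)$, in
\begin{equation}\label{bellman}
V_k(x)=\min_\pi\sum_a\pi(a)\big[\Delta t\,\ell(t_k,a,x,M_k)+I[V_{k+1}](\Phi_k(x,a))+\eps\log\pi(a)\big],\qquad V_N=g(\cdot,M_N).
\end{equation}
\end{problem}

A solution exists by Brouwer's theorem \cite[Proposition 4.1]{GS}. Fix one. It is the law of a Markov chain $(x_k)$, with random controls $(a_k)$, whose steps have length at most $C\Delta t$. We denote the transition kernels of this chain by $\mathsf P_k$. Affine interpolation in time turns $(M_k)$ into a $C$-Lipschitz flow $M$, supported in a fixed ball. The \emph{histogram} $\overline M_k$ is the density equal to $M_k(x)/\Delta x^d$ on the cube centered at $x$.

Recalling \eqref{omega}, we set
\[
\Lambda=\log(1/\Delta x),\qquad\sigma=\sqrt{\eps\Delta t}/\Delta x,\qquad s=\omega^{1/6}.
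\]
The number $\sigma$ will turn out to be the width of the transition law, measured in grid cells. Our final estimates are trivial unless $\omega$ is smaller than a constant, which we assume from now on. Then $\Lambda$ is large and
\begin{equation}\label{params}
\max\Big\{\Delta t,\ \frac\eps{\Delta t},\ \frac{\Delta x}{\Delta t},\ \frac1{\sigma^2}\Big\}\le\frac{s^6}{\Lambda^2},\qquad\sigma\Lambda\Delta x\le s^3\Delta t,\qquad\eps\ge\Delta x^2 .
\end{equation}

We compare the scheme with the problem that is discrete in time only. Write $\ell_k(a,x)=\ell(t_k,a,x,M_k)$, and define $v_N=g(\cdot,M_N)$ and
\[
v_k(x)=\min_{a\in\RR^r}\{\Delta t\,\ell_k(a,x)+v_{k+1}(\Phi_k(x,a))\},\qquad x\in\RR^d .
\]
Its extremals solve $(\hat X_N,\hat P_N)=(y,\nabla g(y,M_N))$ and
\[
\hat X_{k+1}=\Phi_k(\hat X_k,-B^\top\hat P_{k+1}),\qquad\hat P_k=\hat P_{k+1}+\Delta t\big(D_xA(t_k,\hat X_k)^\top\hat P_{k+1}+\nabla_xf(t_k,\hat X_k,M_k)\big).
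\]
For small $\Delta t$ this recursion has a unique backward solution, and $|\hat P_k|\le\overline C$. Let $\hat S_k(y)$ be its cost from step $k$ on. The proof of Lemma~\ref{lem:extremals}, with the discrete Gr\"onwall lemma, shows that $(\hat X_k,\hat P_k,\hat S_k)$ is $L$-regular with value $v_k$, after increasing $L$. Under {\bf(H5)} the function $\chi$ is not needed, and the recursion is the symplectic Euler method for \eqref{ham} with $m=M$. The vector field and its differential are Lipschitz in $(t,x,p)$ for bounded $p$. The usual error estimate, applied to the system and to its linearization, therefore gives
\begin{equation}\label{euler}
\|\hat X_k-X_{t_k}\|_{C^1}+\|\hat P_k-P_{t_k}\|_{C^1}\le C\Delta t .
\end{equation}

Along a chain, define the optimality defects
\[
\DD_k=\Delta t\,\ell_k(a_k,x_k)+v_{k+1}(\Phi_k(x_k,a_k))-v_k(x_k)\in[0,C\Delta t].
\]

\begin{lemma}\label{lem:crude}
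We have $|V_k-v_k|\le C\omega/\Lambda$ on $\G$. Moreover, from any initial point, the chain with kernels $\mathsf P_k$ satisfies $\PP\big(\sum_k\DD_k>C\omega\big)\le\Delta x^{10}$.
\end{lemma}

\begin{proof}
For the first bound we argue as in \cite[Lemma 5.3]{GS}. At each step, the entropy term is bounded by $\eps\log\#\mathcal A_k(x)\le C\eps\Lambda$. Interpolating the Lipschitz function $v_{k+1}$ costs $C\Delta x$, and so does rounding an optimal control to $\mathcal A_k(x)$. The sum of these errors is at most $C\omega/\Lambda$.

The same bounds show that $\EE[\sum_{j\ge k}\DD_j\,|\,x_k=x]\le\eta$ for all $(k,x)$, where $\eta=C\omega/\Lambda$. We may also assume that $\DD_j\le\eta$. We now use Khasminskii's argument. Cut the sum into consecutive blocks, each ending as soon as its sum exceeds $2\eta$. By the Markov property, each new block is completed with conditional probability at most $1/2$. So $\PP(\sum_k\DD_k>3n\eta)\le2^{-n}$, and we take $n=\lceil15\Lambda\rceil$.
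\end{proof}

\section{Strong convergence of solutions to the finite MFG problem}\label{sec:conv}

The rate of convergence is obtained under the Lasry-Lions condition.
\begin{itemize}
\item[{\bf(H6)}] For $\phi=g$ and for $\phi=f(t,\cdot,\cdot)$, $t\in[0,T]$, we have $\int(\phi(x,\mu)-\phi(x,\mu'))\,\dd(\mu-\mu')(x)\ge0$ for all $\mu,\mu'\in\mathcal P_1(\RR^d)$.
\end{itemize}

\begin{theorem}\label{thm:scheme}
Assume {\bf(H1)-(H3)} and {\bf(H5)}, let $\widehat C\ge\overline C+1$, and let $\omega$ be given by \eqref{omega}. Then the following hold:
\begin{enumerate}[{\rm(i)}]
\item For every solution $M$ to Problem~\ref{pb} and every equilibrium $m^*$,
\[
\max_k\|\overline M_k-m^*(t_k)\|_1\le C\big(\omega^{1/6}+\sd(M,m^*)^{1/2}\big).
\]
\item Every sequence $(M^n)$ of solutions with $\omega_n\to0$ has a subsequence along which, for some equilibrium $m^*$, we have $\max_k\|\overline M^n_k-m^*(t^n_k)\|_1\to0$.
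\item Under {\bf(H6)}, the equilibrium $m^*$ is unique and $\max_k\|\overline M_k-m^*(t_k)\|_1\le C\omega^{1/6}$.
\end{enumerate}
\end{theorem}

\begin{remark}
No controllability is required. The conditions $\Delta x/\Delta t\to0$ and $\eps\Lambda/\Delta t\to0$ of \cite[Theorem 5.1]{GS} follow from $\omega\to0$. Apart from logarithms, the new requirement is the lower bound on $\eps$. In view of Remark~\ref{rem:hyp}{\rm(i)}, the theorem covers the two games of \cite[Section 6]{GS}, the second one with the smoothly truncated state cost suggested in \cite[Remark 6.1]{GS}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:scheme}}
We first show that a chain starting from a point with a large margin is close, in total variation, to a chain with Gaussian steps. We then show that the latter transports smooth densities correctly.

Let $\lambda$ and $\nu$ be those of the continuous problem with $m=M$. By \eqref{euler} and Lemma~\ref{lem:margin}, the discrete extremals with $\lambda(y)>s/2$ are optimal. Since $\Delta t\le s^6$, the bounds \eqref{jac} hold on $\{\lambda>s/2\}$ with $\hat X_k$ in place of $X_t$. As in Lemma~\ref{lem:jacobi}, $\hat X_k$ is then a diffeomorphism from this set onto an open set $U_k$. We call its inverse $Y_k$ the \emph{label}. On $U_k$ we have $\nabla v_k=\hat P_k\circ Y_k$. The matrices $Q_k=D^2v_k\circ\hat X_k=D\hat P_kD\hat X_k^{-1}$ satisfy
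\begin{equation}\label{hess}
|Q_k|\le C/\lambda,\qquad|DQ_k|\le C/\lambda^2 .
\end{equation}
By the inverse function theorem, whenever $\lambda(y)\ge s$,
\begin{equation}\label{ift}
\BB\big(\hat X_k(y),c\lambda(y)^2\big)\subset U_k,\quad\text{and $Y_k$ is $C/\lambda(y)$-Lipschitz on this ball.}
\end{equation}
One step of the chain is much shorter than the radius of this ball. On $U_k$, the optimal feedback and the optimal step are
\[
\bar a_k=-B^\top\hat P_{k+1}\circ Y_k,\qquad F_k=\hat X_{k+1}\circ Y_k=\Phi_k(\cdot,\bar a_k(\cdot)),
\]
and they satisfy
\begin{equation}\label{F}
|\bar a_k|\le\overline C,\qquad|DF_k-I|\le C\Delta t/s,\qquad|D^2F_k|\le C\Delta t/s^3 .
\end{equation}

Let $x\in\G\cap U_k$ with $\lambda(Y_k(x))\ge s$. Write each $a\in\mathcal A_k(x)$ as $a=\bar a_k(x)+\sqrt{\eps/\Delta t}\,\zeta$. The vectors $\zeta$ lie in a translate of $\sigma^{-1}\ZZ^r$. Since $\widehat C\ge\overline C+1$, they include all its points of norm at most $\Lambda$. Define the probability measure
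\[
\pi^{\rm G}_k(x,a)=e^{-|\zeta|^2/2}/\mathcal Z_k(x)\quad\text{on }\mathcal A_k(x),\qquad\text{and set }\mathcal Z=(2\pi\sigma^2)^{r/2}.
\]
As $\sigma\ge\Lambda$, the Poisson summation formula and the Gaussian tail bound produce errors $O(e^{-c\Lambda^2})$. Hence, with $\EE^{\rm G}$ denoting the mean under $\pi^{\rm G}_k(x,\cdot)$,
\begin{equation}\label{gauss}
\Big|\frac{\mathcal Z_k(x)}{\mathcal Z}-1\Big|+\big|\EE^{\rm G}[\zeta\zeta^\top]-I_r\big|+\EE^{\rm G}\big[\one_{\{|\zeta|>\Lambda\}}\big]\le\Delta x^{10},\qquad\EE^{\rm G}\big[e^{|\zeta|^2/4}\big]\le C .
\end{equation}
Finally, define the sub-Markov kernel
\[
\mathsf K_k(x,z)=\sum_{a\,:\,|\zeta|\le\Lambda}\pi^{\rm G}_k(x,a)\,\beta_z(\Phi_k(x,a))
\]
for such $x$, and $\mathsf K_k(x,\cdot)=0$ for all other $x\in\G$.

\begin{lemma}\label{lem:KL}
Let $x_0\in\G\cap U_0$ and $y_0=Y_0(x_0)$, and assume that $\lambda_0=\lambda(y_0)\ge2s$. Then, for all $k\le N$,
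\[
\|\delta_{x_0}\mathsf P_0\cdots\mathsf P_{k-1}-\delta_{x_0}\mathsf K_0\cdots\mathsf K_{k-1}\|_1\le C(s/\lambda_0)^{3/2}.
\]
\end{lemma}

\begin{proof}
Put $\eta=(s/\lambda_0)^3$ and $\varrho=Ks^3/\lambda_0$, where $K$ is a large constant. For small $\omega$, the margin is comparable to $\lambda_0$, and at least $s$, on $\BB(y_0,2\varrho)$. Consider the chains started at $x_0$ with the policies $\pi_k$ and $\pi^{\rm G}_k$. We stop them at the first index $\tau$ such that $x_\tau\notin\hat X_\tau(\BB(y_0,\varrho))$, and put $\tau=N$ if there is none.

\emph{Step 1: both chains are unlikely to stop early.} Let $k<\tau$. Since $\bar a_k=-B^\top\nabla v_{k+1}\circ F_k$, Taylor's formula, \eqref{hess} and \eqref{ift} give, for every control in $\mathcal A_k(x_k)$,
\begin{equation}\label{taylor}
\DD_k=\tfrac\eps2|\zeta|^2+\eps\Delta t\,\psi,\qquad|\psi|\le\frac C{\lambda_0}|\zeta|^2,\qquad\psi=\tfrac12B^\top Q_{k+1}(y_0)B\zeta\cdot\zeta+O(\eta|\zeta|^2).
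\end{equation}
In particular, $\eps|\zeta|^2/4\le\DD_k\le\eps|\zeta|^2$. By \eqref{ift}, with constants independent of $K$,
\[
|Y_{k+1}(x_{k+1})-Y_k(x_k)|\le\frac C{\lambda_0}|x_{k+1}-F_k(x_k)|\le\frac C{\lambda_0}\big(\sqrt{\Delta t\,\DD_k}+\Delta x\big).
\]
Therefore $|Y_\tau(x_\tau)-y_0|\le C\lambda_0^{-1}\big((\sum_{k<\tau}\DD_k)^{1/2}+\omega\big)$. For the first chain, $\sum_{k<\tau}\DD_k\le C\omega$ outside an event of probability $\Delta x^{10}$, by Lemma~\ref{lem:crude}. For the second one, \eqref{gauss} shows that $|\zeta|\le\Lambda$ at all steps before $\tau$, outside an event of probability $N\Delta x^{10}$. In that case $\sum_{k<\tau}\DD_k\le N\eps\Lambda^2\le T\omega$. As $\sqrt\omega=s^3$, a large $K$ ensures that
\begin{equation}\label{exit}
\PP(\tau<N)\le C\Delta x^9\qquad\text{for both chains.}
\end{equation}

\emph{Step 2: relative entropy.} Let $x\in\G\cap\hat X_k(\BB(y_0,\varrho))$. For a probability measure $\pi$ on $\mathcal A_k(x)$, let $\mathcal H(\pi)=\sum_a\pi(a)\log(\pi(a)/\pi^{\rm G}_k(x,a))$ and
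\[
\mathcal C(\pi)=\sum_a\pi(a)\big[\Delta t\,\ell_k(a,x)+I[v_{k+1}](\Phi_k(x,a))+\eps\log\pi(a)\big]-v_k(x).
\]
At the points involved, the interpolation error of $v_{k+1}$ is at most $C\Delta x^2/\lambda_0=C\eps\Delta t/(\sigma^2\lambda_0)\le C\eps\Delta t\,\eta$. By \eqref{taylor} and \eqref{gauss},
\[
\mathcal C(\pi)=\eps\mathcal H(\pi)-\eps\log\mathcal Z+\eps\Delta t\sum_a\pi(a)\psi+O(\eps\Delta t\,\eta).
\]
The variational formula for relative entropy \cite{DE} and the exponential moment in \eqref{gauss} give
\[
\tfrac12\mathcal H(\pi)+\Delta t\sum_a\pi(a)\psi\ge-\tfrac12\log\EE^{\rm G}\big[e^{-2\Delta t\psi}\big]\ge\Delta t\,\EE^{\rm G}[\psi]-C\Delta t^2/\lambda_0^2 .
\]
Set $c_k=-\eps\log\mathcal Z+\frac12\eps\Delta t\tr(B^\top Q_{k+1}(y_0)B)$, which does not depend on $x$. Since $\Delta t/\lambda_0^2\le C\eta$, we have shown that
\[
\mathcal C(\pi)\ge c_k+\tfrac\eps2\mathcal H(\pi)-C\eps\Delta t\,\eta,\qquad\mathcal C(\pi^{\rm G}_k(x,\cdot))\le c_k+C\eps\Delta t\,\eta .
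\]
The functions $W_k=V_k-v_k-\sum_{j=k}^{N-1}c_j$ are bounded by $C$ on $\G$, and $W_N=0$. In \eqref{bellman}, $\pi_k$ is optimal and $\pi^{\rm G}_k$ is a competitor. So
\[
\EE^{\pi}[W_{k+1}(x_{k+1})\,|\,x_k=x]+\tfrac\eps2\mathcal H(\pi_k(x,\cdot))-C\eps\Delta t\,\eta\le W_k(x)\le\EE^{\pi^{\rm G}}[W_{k+1}(x_{k+1})\,|\,x_k=x]+C\eps\Delta t\,\eta .
\]
Sum each inequality along the corresponding chain up to $\tau$, and compare the two resulting bounds on $W_0(x_0)$. By \eqref{exit} and \eqref{params},
\[
\EE^\pi\sum_{k<\tau}\mathcal H(\pi_k(x_k,\cdot))\le C\eta+C\Delta x^9/\eps\le C\eta .
\]
By the chain rule, the left side is the relative entropy between the laws of the two stopped processes $(x_k,a_k)$. Pinsker's inequality bounds their distance in total variation by $C\sqrt\eta$. By Step 1, removing the stopping, and killing the second chain as prescribed by $\mathsf K_k$, changes these laws by $O(\Delta x^9)$ only.
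\end{proof}

Let $\rho_k=\hat X_k\sharp\nu_s$. By \eqref{nus} and \eqref{jac}, the function $\nu_s/|\det D\hat X_k|$ is bounded by $C$, and its gradient is bounded by $C/s$. Hence $\rho_k$ is a $C^1$ function, supported in a compact subset of $U_k$ and in a fixed ball, with
\begin{equation}\label{rho}
0\le\rho_k\le C,\qquad|\nabla\rho_k|\le C/s^2 .
\end{equation}
Let $\mathsf m_k$ be the measure on $\G$ with weights $\Delta x^d\rho_k(x)$.

\begin{lemma}\label{lem:cons}
We have $\|\mathsf m_k\mathsf K_k-\mathsf m_{k+1}\|_1\le Cs\,\Delta t$ for all $k<N$.
\end{lemma}

\begin{proof}
Let $z\in\G$ be charged by one of the two measures. It lies within $C\sigma\Lambda\Delta x$ of $\supp\rho_{k+1}$. By \eqref{ift}, $z=F_k(\bar x)$ for some $\bar x\in U_k$, and all points at distance $O(\Delta t)$ from $\bar x$ have labels with margin at least $s$. If $\mathsf K_k(x,z)\ne0$, then $x$ is such a point, and \eqref{F} gives $|x-\bar x|\le C\sigma\Lambda\Delta x\le Cs^3\Delta t$. So $\rho_k(x)=\rho_k(\bar x)+O(s\Delta t)$. With $G=DF_k(\bar x)-I$, we also have
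\[
\rho_{k+1}(z)=\rho_k(\bar x)/\det(I+G)=\rho_k(\bar x)(1-\tr G)+O(s\Delta t).
\]
It thus suffices to compare $\sum_x\mathsf K_k(x,z)$ with $1-\tr G$.

We split $G$ into blocks $G_{ij}$ according to $\RR^r\times\RR^{d-r}$. We have
\[
\mathsf K_k(x,z)=\frac{e^{-|\zeta|^2/2}\one_{\{|\zeta|\le\Lambda\}}}{\mathcal Z_k(x)}\ \beta_{\rz_2}\big(\rx_2+\Delta tA_2(t_k,x)\big),\qquad\zeta=\frac{\rz_1-F_k(x)_1}{\sigma\Delta x}.
\]
Let $w=(x-\bar x)/\Delta x$. We need only consider the points $x$ for which $|w_1|\le C\sigma\Lambda$ and the factor $\beta_{\rz_2}$ is nonzero. These satisfy $|w_2|\le C(1+\sigma\Lambda\Delta t)$. The vector $\zeta'=-(I+G_{11})w_1/\sigma$ does not depend on $\rx_2$, and by \eqref{F} and \eqref{params},
\[
\Lambda|\zeta-\zeta'|\le\frac{C\Lambda}\sigma\Big(\frac{\Delta t}s|w_2|+\frac{\Delta t\,\Delta x}{s^3}|w|^2\Big)\le Cs^2\Delta t .
\]
So replacing $\zeta$ by $\zeta'$ in the exponential produces a relative error $O(s\Delta t)$. Define
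\[
\Sigma(\rx_1,\rz_2)=\sum_{\rx_2}\beta_{\rz_2}\big(\rx_2+\Delta tA_2(t_k,\rx_1,\rx_2)\big),
\]
with $\Sigma=1$ if $r=d$. By Lemma~\ref{lem:Q1} in the Appendix,
\[
\Sigma(\rx_1,\rz_2)=1-\tr G_{22}+O(\Delta t^2)+\mathcal E(\rx_1,\rz_2),
\]
where $|\mathcal E|\le C\Delta t$, and the sum of $\Delta x^d|\mathcal E|$ over the grid points $(\rx_1,\rz_2)$ of a fixed ball is at most $C\Delta t^{3/2}$. We sum first over $\rx_2$, and then over $\rx_1$ by Poisson's formula. The terms with $|\zeta'|\ge\Lambda-1$ contribute $O(\Delta x^{10})$, and we get
\[
\sum_x\frac{\mathsf K_k(x,z)}{\Sigma(\rx_1,\rz_2)}=\frac1{\det(I+G_{11})}+O(s\Delta t)=1-\tr G_{11}+O(s\Delta t).
\]
Consequently,
\[
\Big|\sum_x\mathsf K_k(x,z)-1+\tr G\Big|\le Cs\Delta t+C\sum_x\mathsf K_k(x,z)\,|\mathcal E(\rx_1,\rz_2)| .
\]
Multiply by $\Delta x^d$ and sum over the points $z$ under consideration, which lie in a fixed ball. Since $\sum_{\rz_1,\rx_2}\mathsf K_k(x,z)\le\Sigma(\rx_1,\rz_2)\le2$, the last term contributes at most $C\Delta t^{3/2}\le Cs\Delta t$.
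\end{proof}

\begin{proposition}\label{prop:cons}
We have $\max_k\|\overline M_k-\BR[M](t_k)\|_1\le C\omega^{1/6}$.
\end{proposition}

\begin{proof}
By \eqref{nus}, \eqref{euler} and Lemma~\ref{lem:push}, $\|\rho_k-\BR[M](t_k)\|_1\le C(s+\Delta t/s)\le Cs$. By \eqref{rho}, the histogram of $\mathsf m_k$ is within $C\Delta x/s^2\le Cs$ of $\rho_k$ in $L^1$. For $k=0$, these two facts give $\|M_0-\mathsf m_0\|_1\le Cs$. The kernels are contractions for $\|\cdot\|_1$, so Lemmas~\ref{lem:KL} and~\ref{lem:cons} imply
\[
\|M_k-\mathsf m_k\|_1\le Cs+C\sum_{x\in\G\cap U_0}\Delta x^d\rho_0(x)\Big(\frac s{\lambda(Y_0(x))}\Big)^{3/2}.
\]
This is a Riemann sum of a $C/s^2$-Lipschitz function. It differs by at most $Cs$ from $\int(s/\lambda)^{3/2}\nu_s\,\dd y$, which is at most $Cs$ by \eqref{nus} and \eqref{dyadic}.
\end{proof}

\begin{lemma}\label{lem:mono}
Under {\bf(H6)}, every equilibrium $m^*$ satisfies $\sd(M,m^*)\le C\omega^{1/3}$.
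\end{lemma}

\begin{proof}
Draw $x$ with law $m_0$, and run the chain from the center $x_0$ of its cube. Let $\alpha=a_k$ on $[t_k,t_{k+1})$. Let $\gamma$ be the trajectory of the continuous dynamics issued from $x$ with this control, and let $m'$ be the flow of its laws. Gr\"onwall's lemma gives $|\gamma(t_k)-x_k|\le C(\Delta t+\Delta x/\Delta t)\le C\omega$, and so $\sd(m',M)\le C\omega$. Sampling an optimal control, which is Lipschitz in time, shows that $v_0\le\min J_M(\cdot,\cdot)+C\Delta t$, the minimum being over controls. With Lemma~\ref{lem:crude} and the bound on the entropy terms, we obtain
\[
\EE J_{m'}(x,\alpha)\le\EE V_0(x_0)+C\omega\le\EE J_{m'}(x,\alpha^*_x)+C\omega,
\]
where $\alpha^*_x$ is the optimal control for $m^*$. By {\bf(H6)},
\[
\EE(J_{m'}-J_{m^*})(x,\alpha)\ge\EE(J_{m'}-J_{m^*})(x,\alpha^*_x).
\]
Hence the excess $\mathsf e=J_{m^*}(x,\alpha)-J_{m^*}(x,\alpha^*_x)\ge0$ satisfies $\EE\,\mathsf e\le C\omega$.

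In the rest of this proof, extremals and margins refer to $m^*$. Under {\bf(H5)}, the gradient of $J_{m^*}$ is $(p(0),\alpha+B^\top p)$, where $p$ is the adjoint state, and it is Lipschitz on $\RR^d\times L^2$. So $\|\alpha+B^\top p\|_{L^2}^2\le C\mathsf e$. Let $y=Y(x)$, $y'=\gamma(T)$ and $h=y'-y$. Comparing $(\gamma,p)$ with \eqref{ham} backward in time, we find
\[
\max_t|\gamma(t)-X_t(y')|+\|\alpha-\alpha^{y'}\|_{L^2}\le C\sqrt{\mathsf e}.
\]
Taylor's formula at $(X_0(y'),\alpha^{y'})$ then gives $S_0(y)+\mathsf e\ge S_0(y')+P_0(y')\cdot(x-X_0(y'))-C\mathsf e$. Thus
\[
R(y,h)\le C(\mathsf e+|h|\sqrt{\mathsf e}),\qquad|X_0(y+h)-X_0(y)|\le C\sqrt{\mathsf e}.
\]
By \eqref{margin}, $|h|\le C\sqrt{\mathsf e}/\lambda(y)$, and the same bound holds for $\max_t|\gamma(t)-X_t(y)|$. For $s'>0$, Lemma~\ref{lem:margin}(iii), the Cauchy-Schwarz inequality and \eqref{dyadic} yield
\[
\sd(m',m^*)\le C\,\EE\min\{1,\sqrt{\mathsf e}/\lambda(y)\}\le Cs'+C\sqrt{\omega/s'} .
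\]
We choose $s'=\omega^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
(i) Since $m^*=\BR[m^*]$, this follows from Proposition~\ref{prop:cons} and Theorem~\ref{thm:tv}(i).

(ii) By the Arzel\`a-Ascoli theorem, a subsequence of $(M^n)$ converges for $\sd$ to a flow $m^*$. Proposition~\ref{prop:cons} implies that $\sd(M^n,\BR[M^n])\to0$, and Theorem~\ref{thm:tv}(i) implies that $\BR[M^n]\to\BR[m^*]$. So $m^*$ is an equilibrium, and (i) applies.

(iii) The estimate follows from (i) and Lemma~\ref{lem:mono}. The lemma holds for every equilibrium and for arbitrarily small $\omega$, which gives uniqueness.
\end{proof}

\section{Examples}\label{sec:ex}

In both examples $T=1$, $\ell=a^2/2$, and the data do not depend on $\mu$.

\subsection{Example 1: optimality of Theorem~\ref{thm:tv}}
Let $d=1$ and $\dot\gamma=\alpha$, so that $X_t(y)=y+(1-t)g'(y)$. Suppose first that $y^2/2+g(y)$ attains its minimum exactly at $\pm1$, that these minima are nondegenerate, and that $m_0$ is smooth with $m_0(0)>0$. Then $m(1)$ vanishes on $(-1,1)$ and has a positive limit at $1^+$. So smooth data do not give a density in $W^{1,1}$.

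Suppose next that $j=1+g''\ge0$, so that all extremals are optimal, and that $m_0$ equals a constant $c$ on a large interval. For $y\in[0,1]$ and $t>0$,
\begin{equation}\label{explicit}
m(t,X_t(y))=\frac{c\,j(y)}{t+(1-t)j(y)} .
\end{equation}
Taking $j\in C^{0,\beta}\setminus BV$ on $[0,1]$ shows that $g\in C^{2,\beta}$, with $\beta<1$, is not enough for $m(1)\in BV$.

Now take $j(y)=\tau\sin^2(y/\tau)$ on $[0,1]$, with $g$ bounded in $C^3$ uniformly in $\tau\in(0,1)$. On an interval of length of order $\tau$, the density $m(\tau)$ oscillates between $0$ and at least $c/2$, with a period of order $\tau^2$. Thus $[m(\tau)]_{BV}\ge c'/\tau$ for small $\tau$. Moreover, a translation $h$ by half a period changes $m(\tau)$ by at least $c'\sqrt{|h|}$ in $L^1$. Hence the exponents in (i) and (iii) cannot be improved with constants that are uniform over bounded sets of data.

For control on the acceleration, the variable $w=\sqrt3\,(t\gamma_1-\gamma_2)$ satisfies $\dot w=\sqrt3\,t\alpha$. With the final cost $g(w(1))$, formula \eqref{explicit} holds along the extremal with $w(1)=y$, with $t^3$ in place of $t$ on the right side. So the factor $t^{-3}$ is optimal in the same sense.

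\subsection{Example 2: too little entropy}
Let $d=r=1$, $A=f=0$ and $\widehat C=4$, and let $m_0$ be uniform on $[-1,1]$. Let $g$ be smooth and compactly supported, with $|g'|\le3$ and $g(x)=-x^2/6$ on $[-6,6]$. All the assumptions of Theorem~\ref{thm:scheme} hold.

\begin{proposition}\label{prop:osc}
For these data, consider a sequence of parameters with $\Delta t\to0$, $\Delta x/\Delta t\to0$ and $\eps=O(\Delta x^2/\Delta t)$. Then no subsequence of the final histograms $\overline M_N$ converges in $L^1(\RR)$.
\end{proposition}

For instance, with $\Delta x=\Delta t^2$, the scheme converges strongly if $\eps=\Delta t^2$. If $\eps=\Delta t^3$, it converges narrowly by \cite[Theorem 5.1]{GS}, but not strongly.

\begin{proof}
Put $h=\Delta x/\Delta t$, so that $\eps=\sigma^2h^2\Delta t$ with $\sigma$ bounded. Write $a_k=hj_k$, where $j_k\in\ZZ$ and $|j_k|\le4/h$. Then $x_N=x_0+\Delta x\sum_kj_k\in[-6,6]$. The minimizers in \eqref{bellman} are Gibbs measures, and their product telescopes. Given $x_0$, the law of $(j_k)$ is therefore proportional to
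\[
\exp\Big(-\sum_k\frac{j_k^2}{2\sigma^2}+\frac{x_N^2}{6\eps}\Big).
\]

We use the Hubbard-Stratonovich transformation. Let $h\theta=x_N/3+\sqrt{\eps/3}\,\mathcal N$, where $\mathcal N$ is an independent standard normal variable. In the joint law, the terms in $x_N^2$ cancel. Given $(x_0,\theta)$, the $j_k$ are then independent, with weights $e^{-(j-\theta)^2/(2\sigma^2)}$ on $\{|j|\le4/h\}$. Let $\bar\jmath_\sigma(\theta)$ be the mean of these weights on all of $\ZZ$. With probability tending to one, $|\theta|\le3/h$. In that case the conditional mean of $j_k$ is $\bar\jmath_\sigma(\theta)+o(1)$, and its variance is bounded. By Chebyshev's inequality, and since $\sqrt\eps/h\to0$, we have in probability
\begin{equation}\label{phase}
x_N/h=3\theta+o(1),\qquad x_0/h=3\theta-\bar\jmath_\sigma(\theta)+o(1).
\end{equation}

Suppose that $\overline M_N$ converges in $L^1$ along a subsequence. Since $h\to0$ and $\Delta x/h\to0$, the Riemann-Lebesgue lemma shows that $\theta$ is asymptotically uniform modulo $1$. In the same way, $x_0/h$ is asymptotically uniform modulo $2$. We may assume that $\sigma\to\sigma_*\in[0,\infty)$. Then $\bar\jmath_\sigma\to\bar\jmath_{\sigma_*}$ locally uniformly outside $\frac12+\ZZ$, where $\bar\jmath_0(\theta)$ is the integer nearest to $\theta$. These functions are odd and nondecreasing, and $\bar\jmath_\sigma(\theta+1)=\bar\jmath_\sigma(\theta)+1$. Testing the second relation in \eqref{phase} with $\varphi(w)=(\frac12-\dist(w,2\ZZ))_+$, we obtain
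\begin{equation}\label{contra}
\int_0^{1/2}\varphi\big(3\theta-\bar\jmath_{\sigma_*}(\theta)\big)\,\dd\theta=\int_0^{1/2}\varphi(2\theta)\,\dd\theta .
\end{equation}

We claim that $0\le\bar\jmath_{\sigma_*}(\theta)<\theta$ on $(0,\frac12)$. This is clear if $\sigma_*=0$. Otherwise $\bar\jmath_{\sigma_*}(\theta)-\theta=\sigma_*^2\vartheta'(\theta)/\vartheta(\theta)$, where, by Poisson summation and Jacobi's triple product,
\[
\vartheta(\theta)=\sum_{j\in\ZZ}e^{-(j-\theta)^2/(2\sigma_*^2)}={\rm const}\cdot\prod_{l\ge1}\big(1+2\mathsf q^{2l-1}\cos2\pi\theta+\mathsf q^{4l-2}\big),\qquad\mathsf q=e^{-2\pi^2\sigma_*^2}.
\]
So $\vartheta'<0$ on $(0,\frac12)$, and the claim follows. Hence $2\theta<3\theta-\bar\jmath_{\sigma_*}(\theta)\le\frac32$ on this interval. The function $\varphi$ is nonincreasing on $[0,\frac32]$ and strictly decreasing on $[0,\frac12]$. This contradicts \eqref{contra}.
\end{proof}

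\appendix
\section{An interpolation lemma}

\begin{lemma}\label{lem:Q1}
Let $\mathsf b\in C^2(\RR^n;\RR^n)$ with $\|\mathsf b\|_{C^2}\le K$, and let $\Delta x\le\Delta t$ be small. For $z\in\Delta x\,\ZZ^n$, set
\[
\mathcal E(z)=\sum_{x\in\Delta x\ZZ^n}\beta_z(x+\Delta t\,\mathsf b(x))-1+\Delta t\dv\mathsf b(z).
\]
Then $|\mathcal E|\le C_K\Delta t$ and $\Delta x^n\sum_{|z|\le K}|\mathcal E(z)|\le C_K\Delta t^{3/2}$.
\end{lemma}

\begin{proof}
Let $\bar x$ solve $\bar x+\Delta t\,\mathsf b(\bar x)=z$, and let $\theta=\Delta t\,\mathsf b(\bar x)/\Delta x$. The vector $w=(x-\bar x)/\Delta x$ ranges over $\theta+\ZZ^n$, and only bounded $w$ contribute to the sum. With $\mathsf h(\tau)=(1-|\tau|)_+$, the sum equals
\[
\sum_w\prod_i\mathsf h\big(w_i+\Delta t\nabla\mathsf b_i(\bar x)\cdot w\big)+O(\Delta t\,\Delta x).
\]
Expand each factor to first order, using the right derivative $\mathsf h'$. The expansion is exact unless $\dist(\theta_i,\ZZ)\le C\Delta t$, and in that case its error is $O(\Delta t|\nabla\mathsf b_i(\bar x)|)$. On any translate of $\ZZ$,
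\[
\sum\mathsf h(\tau)=1,\qquad\sum\tau\mathsf h(\tau)=\sum\mathsf h'(\tau)=0,\qquad\sum\tau\mathsf h'(\tau)=-1 .
\]
It follows that
\[
|\mathcal E(z)|\le C\Delta t^2+C\Delta t\sum_i|\nabla\mathsf b_i(\bar x)|\,\one_{E}(\mathsf b_i(\bar x)),
\]
where $E$ is the set of points of $[-K,K]$ within $C\Delta x$ of $(\Delta x/\Delta t)\ZZ$. This gives the first bound.

The set $E$ has measure at most $C\Delta t$, and the points $\bar x$ are $\Delta x/2$-separated. After increasing the constant in the definition of $E$, the second bound therefore reduces to
\[
\int_{\mathcal Q}|\partial_j\mathsf b_i|\,\one_E(\mathsf b_i)\le C\sqrt{\Delta t}
\]
on a fixed cube $\mathcal Q$. Cut each line in the direction $j$ into intervals of length $\sqrt{\Delta t}$. If $\partial_j\mathsf b_i$ vanishes somewhere in such an interval, the integral over it is at most $K\Delta t$. Otherwise $\mathsf b_i$ is monotone there, and the integral is at most $|E|\le C\Delta t$. Each line contains $O(\Delta t^{-1/2})$ intervals, and the result follows.
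\end{proof}

\end{document}
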